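# Anticorrelations from heterogeneous comfort levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line El-Farol game with random information and unbiased random strategies, and ask how far differences in comfort level can lower the volatility $\sigma^2$. Consider bounded levels that are independent of the strategies and are either fixed or redrawn independently in every round. In the thermodynamic limit we prove $\sigma^2=1-(1+\Theta)/\alpha+o(1/\alpha)$ as the number $\alpha$ of information patterns per agent grows, with $\Theta$ explicit. The usual independent-agent formula gives $\Theta=0$. In fact $\Theta$ is positive whenever the agents disagree, and its supremum is exactly $1/2$. For individually fluctuating levels $\pm\varepsilon$ we also prove a bound at every $\alpha$. It places the volatility below the independent-agent formula, up to an error that vanishes as $\varepsilon\to\infty$ and is $o(\alpha)$ as $\alpha\to0$ at fixed $\varepsilon$. All results concern the discrete learning rule, from arbitrary initial scores.

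## 1. Introduction

In the El-Farol problem [1] and the Minority Game [2], agents who never communicate learn to keep an attendance near a comfort level. Their success is measured by the variance $\sigma^2$ of the attendance, called the volatility. The control parameter is $\alpha=P/N$, the number of information patterns per agent. General uniform comfort levels were analysed in [3].

De Sanctis and Galla [4] let the level depend on the agent and found a large reduction of the volatility at small $\alpha$. Their theory uses the approximation

$$\sigma^2\ \text{is close to}\ H+\tfrac12(1-c),\tag{1}$$

where $H$ is the predictability and $c$ the persistent correlation. This is the volatility of agents who fluctuate independently about their mean behaviour. They evaluate it for the batch process and compare it with on-line simulations. They also simulate levels that fluctuate individually in time. These appear to give a still lower volatility at small and intermediate $\alpha$, with no visible effect at large $\alpha$.

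For the homogeneous game in its ergodic phase, (1) has a good justification: in the continuum approximation of Marsili and Challet [5], the stationary law factorises over the agents. See [6] for the generating functional theory of that game. Later work on heterogeneous levels [7] addressed the persistent order parameters and the phase transition. We know of no earlier determination of the correction to (1) caused by heterogeneity.

We address two questions. The first is how much can be gained beyond (1). Theorem 1 answers it exactly at order $1/\alpha$, for bounded levels that are fixed or independent from round to round. For levels $\pm\varepsilon$ with equal weights, whether fixed or individually fluctuating,

$$\sigma^2=1-\frac1\alpha\Big[1+\Big(2-\frac{16}{3\pi}\Big)\frac{\varepsilon^2}{1+\varepsilon^2}\Big]+o(1/\alpha).\tag{2}$$

The theory of [4] gives $1$ in place of the bracket. Over all the protocols considered, the supremum of the bracket is $3/2$.

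The second question is whether the gain survives at small $\alpha$, where the agents interact strongly. Theorem 2 treats individually fluctuating levels, and is effective when $\varepsilon^2/\alpha$ is large. Its proof bounds the deficit in (1) from below by a relative Fisher information, which measures how far the agents are from equilibrium.

Our methods are the generator form of Stein's method [8] and an entropy balance in the spirit of de Bruijn's identity [9].

## 2. Definition of the model

Each of $N$ agents holds two strategies $R_{i,\pm}\in\{-1,1\}^P$, where $P=\lceil\alpha N\rceil$. All entries are independent fair signs. Put

$$\xi_i^\mu=\tfrac12(R^\mu_{i,+}-R^\mu_{i,-}),\qquad \omega_i^\mu=\tfrac12(R^\mu_{i,+}+R^\mu_{i,-}),\qquad X_{\mu i}=\sqrt2\,\xi_i^\mu,\qquad \Omega^\mu=N^{-1/2}\sum_i\omega_i^\mu .$$

When the agents use strategies $s\in\{-1,1\}^N$, the vector of attendances is $A(s)=\Omega+Xs/\sqrt{2N}$. The score differences obey

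$$q_i(t+1)=q_i(t)-\xi_i^{\mu(t)}\big[A^{\mu(t)}(s(t))-\lambda_i(t)\big],\qquad s_i(t)q_i(t)\ge0 .\tag{3}$$

Ties are broken by any rule depending on the past. The patterns $\mu(t)$ are independent and uniform. The vectors $\lambda(t)\in[-\Lambda,\Lambda]^N$ are independent, identically distributed and independent of the patterns. Their law may depend on $N$, but not on the strategies. This includes the three protocols of [4]:

* fixed levels, for which the law is a point mass;
* collectively fluctuating levels, $\lambda_i(t)=\varepsilon\zeta(t)$;
* individually fluctuating levels, $\lambda_i(t)=\varepsilon\zeta_i(t)$.

Here the $\zeta$ are independent fair signs.

Fix the strategies and any finite initial scores. View the trajectory from a uniformly random time in $[0,T]$, with scores in the compact space $[-\infty,\infty]^N$. A *stationary state* is any weak limit point as $T\to\infty$. It is a two-sided stationary process obeying (3), in which $(\mu(t),\lambda(t))$ is independent of the current state and the past. We write $\langle\cdot\rangle$ for its expectation and $\sigma^2$ for the variance of $A^{\mu(t)}(s(t))$.

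Let $\delta f$ denote the increment of $f$ in one round. We use two properties.

**(S1)** If $f$ is real-valued and $\delta f$ is bounded, then $\langle\delta f\rangle=0$. This follows by truncating $f$.

**(S2)** $\langle\delta q_i;\,q_i=+\infty\rangle\ge0\ge\langle\delta q_i;\,q_i=-\infty\rangle$, where $\delta q_i$ is the update term in (3).

To see (S2), note that the increments of the nonnegative functions $\max(\pm q_i,0)$ extend continuously to infinite scores and have nonnegative limiting averages. Finite scores contribute zero by (S1).

*Notation.* An overline is the average of the entries of a vector, and products of vectors are entrywise. We write $(u,v)=\overline{uv}$, $\|u\|_p=(\overline{|u|^p})^{1/p}$ and $\|u\|=\|u\|_2$. The Euclidean product and length are $u\cdot v$ and $|u|$. Matrices carry the operator norm. The symbol $\mathbb E$ averages over $(\mu,\lambda)$ at a fixed state.

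"With high probability" refers to the strategies as $N\to\infty$. In the proofs, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. Constants $C$ depend only on $\Lambda$ and on bounds for test functions. In Section 4.3 and Appendix C they are absolute.

## 3. Statistical mechanics analysis

### 3.1. The quenched disorder

Let $J=X^TX/P$, and let $B$ be its off-diagonal part. For $w\in\mathbb R^P$, let $B^w$ be the off-diagonal part of $X^T\mathrm{diag}(w)X/P$. Define

$$h=\frac{\sqrt{2N}}{P}X^T\Omega,\qquad h^0=\frac{\sqrt{2N}}{P}X^T\mathbf 1,\qquad k=h^0\,\mathbb E\lambda,\qquad d_i=1+\mathbb E\lambda_i^2 .$$

**Lemma 1.** *With high probability the following hold, uniformly in $w,w'\in[-1,1]^P$ and $v,v'\in[-1,1]^N$.*

*(a) $\max_i|J_{ii}-1|=o(1)$, and the vector $(P^{-1}\sum_\mu w_\mu X_{\mu i}^2-\overline w)_i$ has norm $\|\cdot\|=o(1)$.*

*(b) $N^{-1}\sum_{ij}v_iB^w_{ij}B^{w'}_{ij}v'_j=\alpha^{-1}\,\overline{ww'}\;\overline v\;\overline{v'}+o(1)$.*

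*If $\alpha\ge3$, then also:*

*(c) $\|J-I\|+\|h\|_4+\|h^0\|_4\le C\alpha^{-1/2}$ and $(h,h-k)=1/\alpha+o(1)$.*

*(d) There is $K=C\log\alpha$ such that $\overline{a^2\mathbf 1\{a^2>K\}}\le C/\alpha$ whenever $a=A(s)$, or $a=Xy$ with $|y|\le1$.*

The proof is in Appendix A. We fix strategies with these properties and with $\overline{\Omega^2}=\frac12+o(1)$, $\overline\Omega=o(1)$. Then, for every $s$,

$$\overline{A^2}=1+(h,s)+\tfrac12(s,Bs)+o(1),\qquad \overline A=\tfrac12(h^0,s)+o(1).\tag{4}$$

Until Section 4.3, $\alpha$ is large.

### 3.2. A single round

Put $x=2q/\sqrt N$. Its increment is $\Delta_i=-\sqrt{2/N}\,X_{\mu i}(A^\mu-\lambda_i)$, and

$$N\,\mathbb E\Delta=-s-r,\qquad r=(J-I)s+h-k,\qquad \|r\|\le C\alpha^{-1/2}.\tag{5}$$

Call $\mu$ *regular* if $(A^\mu)^2\le K$. Regular patterns give $|\Delta_i|\le C\sqrt{K/N}$. For the others, Lemma 1(d) gives

$$N\,\mathbb E[\max_i\Delta_i^2;\ \mu\text{ irregular}]\le C/\alpha .\tag{6}$$

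Let $D=\frac N2\mathbb E[\Delta\Delta^T;\ \mu\text{ regular}]$ and $w_p=A^p\mathbf 1\{A^2\le K\}$. For $i\ne j$,

$$D_{ij}=\mathbb E\big[B^{w_2}_{ij}-(\lambda_i+\lambda_j)B^{w_1}_{ij}+\lambda_i\lambda_jB^{w_0}_{ij}\big].\tag{7}$$

Set $\tilde r_i=\overline{A^2}-1-2\overline A\,\mathbb E\lambda_i$, which is $O(\alpha^{-1/2})$ by (4). Then $D_{ii}\le C$, and Lemma 1(a,b,d) gives

$$\|(D_{ii})_i-d-\tilde r\|\le \frac C\alpha+o(1),\qquad \frac1N\sum_{i\ne j}D_{ij}^2\le \frac{CK}\alpha+o(1).\tag{8}$$

**Lemma 2.** *Let $\nu$ be the stationary law of $|x_i|$ for a uniformly chosen agent. For $u>0$,*

$$\nu[0,u]\le Cu+o(1),\qquad \nu[u,\infty]\le Ce^{-u/C}+C/\alpha+o(1).$$

*Proof.* Let $\psi'(x)$ be $x$ clipped to $[-2u,2u]$. Apply (S1) to the sum of $\psi(x_i)$ over the finite scores. Convexity and (5) give $N^{-1}\sum_i\langle D_{ii};|x_i|\le u\rangle\le Cu$. By (8), $D_{ii}\ge\frac12$ for all but $o(N)$ agents. This proves the first bound.

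For the second, let $\psi'(x)$ be $e^{-bu}\sinh bx$ clipped to $[-1,1]$, with $0<b<1$. Then $0\le\psi''\le b(|\psi'|+e^{-bu})$. By (S1) and (S2), the mean increment of $\sum_i\psi(x_i)$, extended continuously to infinite scores, is nonnegative. With $p=\int|\psi'|\,d\nu$, (5) and (6) therefore give

$$p\le C\sqrt{p/\alpha}+Cb(p+e^{-bu})+C/\alpha+o(1).$$

Take $b$ to be a small constant. Then $p\le C(e^{-bu}+1/\alpha)+o(1)$, while $\psi'\ge\frac13$ on $[u,\infty]$ if $u\ge1/b$. ∎

Consider a family $\phi=(\phi_i)$ of uniformly bounded $C^1$ functions with limits at $\pm\infty$. Assume that $|\phi_i'|^2+|\phi_i''|\le\beta$ and that the $\phi_i''$ are uniformly Lipschitz on each half-line. We also write $\phi$ for the vector $(\phi_i(x_i))_i$, and set derivatives to zero at infinite scores. Define

$$(\mathcal L\phi)_i=d_i\phi_i''-\mathrm{sgn}(x_i)\,\phi_i' .$$

Taylor's formula, (5), (6) and (8) yield

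$$N\,\mathbb E\,\delta\phi=\mathcal L\phi-\phi'r+\phi''\tilde r+\mathcal R,\qquad \langle\|\mathcal R\|^2\rangle^{1/2}\le C\beta/\alpha+o(1).\tag{9}$$

For regular patterns, a jump of $\phi''$ at zero affects only agents with $|x_i|\le C\sqrt{K/N}$. Their expected fraction is $o(1)$ by Lemma 2. We also have

$$N\,\mathbb E(\delta\phi,B\,\delta\phi)=\frac2\alpha\Big[\overline{\phi'}^{\,2}+\mathbb E\,\overline{\lambda\phi'}^{\,2}\Big]+O(\beta\alpha^{-3/2})+o(1).\tag{10}$$

Indeed, irregular patterns contribute at most $C\beta\|B\|/\alpha$. For regular ones $\delta\phi=\phi'\Delta+O(1/N)$, and we apply Lemma 1(b) to (7). The averages $\overline{w_0}-1$, $\overline{w_1}$ and $\overline{w_2}-1$ are all $O(\alpha^{-1/2})$.

### 3.3. The effective agent

In coordinate $i$, $\mathcal L$ generates Brownian motion with dry friction [10]. Its invariant law $\pi_i$ has density proportional to $e^{-|x|/d_i}$, and its spectral gap is $1/(4d_i)$. Let $\pi(\phi)$ be the vector $(\int\phi_i\,d\pi_i)_i$.

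A quantity is *negligible* if it vanishes when first $N\to\infty$ and then $\alpha\to\infty$, uniformly over laws of $\lambda$ and stationary states. We write $\approx$ for equality up to negligible terms. A family is *tame* if its members are uniformly bounded and uniformly Lipschitz on each open half-line. The sign function is tame.

**Lemma 3.** *Let $M=\sqrt\alpha\,B$. Let $\phi,\psi,\theta$ be tame, with $\pi(\phi)=\pi(\psi)=0$. Let $u,u'$ be vectors that do not depend on the state, with $\|u\|_4,\|u'\|_4\le C$. Then*

$$\langle(u,\phi)^2\rangle\approx0,\qquad\langle(\phi,M\phi)^2\rangle\approx0,\tag{11}$$

$$\big\langle(u+M\phi,\ \theta\,(u'+M\psi))\big\rangle\approx(u,\pi(\theta)u')+\overline{\pi(\theta)}\ \overline{\pi(\phi\psi)}.\tag{12}$$

The proof is in Appendix B. These are the values that independent agents would give. The volatility requires one further order in $\alpha^{-1/2}$, and there independence fails.

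## 4. Results

### 4.1. Heterogeneous comfort levels at large $\alpha$

Define

$$\Gamma(t)=\frac4\pi\int_0^\infty\frac{u^2\,e^{-(1+u^2)t/4}}{(1+u^2)^2}\,du,\qquad \gamma_i(t)=\frac{\Gamma(t/d_i)}{d_i},\tag{13}$$

$$\Theta=\frac1{2N^2}\sum_{i,j}\mathbb E(\lambda_i-\lambda_j)^2\int_0^\infty\gamma_i(t)\gamma_j(t)\,dt .\tag{14}$$

Note that $\Gamma(0)=\int_0^\infty\Gamma=1$.

**Theorem 1.** *For every $\Lambda$ and $\epsilon>0$ there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and the comfort levels are as in Section 2, then with high probability every stationary state satisfies*

$$\big|\alpha(1-\sigma^2)-1-\Theta\big|\le\epsilon .$$

*Proof.* Let $\phi_t=e^{t\mathcal L}\mathrm{sgn}$, where $t$ is now a continuous parameter. Then $\phi_{t,i}(x)=\varphi(t/d_i,x/d_i)$, where $\varphi$ is odd in $x$ and

$$\varphi(t,x)=\Phi\Big(\frac{x-t}{\sqrt{2t}}\Big)-e^x\,\Phi\Big(\frac{-x-t}{\sqrt{2t}}\Big)\qquad(x\ge0).$$

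Here $\Phi$ is the normal distribution function. Equivalently, $e^{t/4-|x|/2}\varphi$ solves the heat equation with initial value $\mathrm{sgn}(x)e^{-|x|/2}$. The sine transform and an integration by parts give

$$\pi(\phi_t\,\mathrm{sgn})=d\gamma(t),\qquad \pi(\phi_t')=\gamma(t).\tag{15}$$

For $j=0,1,2$ and $x\ne0$, these representations show that

$$|\partial_x^j(\varphi-\mathrm{sgn})|\le Ct^{-j/2}e^{-|x|/\sqrt t}\quad(t\le1),\qquad |\partial_x^j\varphi|\le C\min(1,e^{|x|/2-t/4})\quad(t\ge1).$$

Thus (9) and (10) apply with $\beta=C(1+1/t)$. Lemma 2 gives, up to $o(1)$,

$$\langle\|\partial^j(\phi_t-\mathrm{sgn})\|^2\rangle\le Ct^{1/2-j}\quad(t\le1),\qquad \langle\|\partial^j\phi_t\|_1\rangle\le C(e^{-t/C}+\alpha^{-1})\quad(t\ge1).\tag{16}$$

Consider

$$G(t)=\alpha\big\langle(h,\phi_t)+\tfrac12(\phi_t,B\phi_t)\big\rangle$$

between $t_0=\alpha^{-4}$ and $t_1=\log^2\alpha$. By (4) and (11), both $\sqrt\alpha\,\overline A$ and $\sqrt\alpha\,(\overline{A^2}-1)$ are negligible in mean square. By (16), replacing $\phi_{t_0}$ with $s$ changes $G$ by at most $C\alpha^{1/2}t_0^{1/4}+o(1)$. Hölder's inequality and (16) give

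$$|G(t_1)|\le C\alpha^{1/2}\big\langle\|\phi_{t_1}\|_{4/3}+\|\phi_{t_1}\|^2\big\rangle\le C\alpha^{-1/4}+o(1).$$

Therefore

$$G(t_0)\approx\alpha(\sigma^2-1),\qquad G(t_1)\approx0 .\tag{17}$$

Apply (S1) to the observable defining $G(t)$. Since $\partial_t\phi_t=\mathcal L\phi_t$, (9) and (10) give

$$G'(t)=\alpha\langle(h+B\phi_t,\phi_t'r)\rangle-\alpha\langle(h+B\phi_t,\phi_t''\tilde r)\rangle-\Big\langle\overline{\phi_t'}^{\,2}+\mathbb E\,\overline{\lambda\phi_t'}^{\,2}\Big\rangle+O\Big(\frac{1+1/t}{\sqrt\alpha}\Big)+o(1).\tag{18}$$

Fix $t>0$. By (12) and (15), the first term is $\approx\alpha(h,\gamma(h-k))+\overline\gamma\;\overline{d\gamma}$. The second is negligible, because $\sqrt\alpha\,\tilde r$ is negligible in mean square. By (11), the third average is $\approx\overline\gamma^{\,2}+\mathbb E\,\overline{\lambda\gamma}^{\,2}$. Using $d_i=1+\mathbb E\lambda_i^2$, we obtain

$$G'(t)\approx\alpha(h,\gamma(h-k))+\frac1{2N^2}\sum_{ij}\mathbb E(\lambda_i-\lambda_j)^2\gamma_i\gamma_j .\tag{19}$$

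It remains to justify integrating (19). The error in (18) has a negligible integral over $[t_0,t_1]$. By (16) and Lemma 1(c), the three main terms are bounded, up to $o(1)$, by $Ct^{-3/4}$ for $t\le1$ and by $C(e^{-t/C}+\alpha^{-1/4})$ for $t\ge1$. Since $t_1\alpha^{-1/4}\to0$, dominated convergence applies.

Finally, $\int_0^\infty\gamma_i=1$ and $\alpha(h,h-k)=1+o(1)$. Hence $G(t_1)-G(t_0)\approx1+\Theta$, and (17) completes the proof. ∎

For comparison, the appendix of [4] has $H=(1+c)/[2(1+\chi)^2]$, where $\chi$ is the integrated response. At large $\alpha$ its equations give $\chi/(1+\chi)=1/\alpha+O(\alpha^{-2})$ and $c=O(1/\alpha)$. Formula (1) then predicts $1-1/\alpha+O(\alpha^{-2})$ for every bounded distribution of levels.

The integral in (14) lies between two positive constants depending on $\Lambda$. So this prediction fails at first order whenever the mean squared disagreement between agents stays positive. Collective fluctuations give $\Theta=0$, in agreement with the simulations of [4].

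### 4.2. The largest possible reduction

**Proposition.** *One always has $0\le\Theta<\frac12$. The constant $\frac12$ is optimal if $\Lambda$ may be chosen freely, even among fixed levels taking finitely many values. For levels $\pm\varepsilon$ with equal weights, fixed or individually fluctuating,*

$$\Theta\to\Big(2-\frac{16}{3\pi}\Big)\frac{\varepsilon^2}{1+\varepsilon^2}\qquad(N\to\infty).$$

*Proof.* By (13), $\Gamma(t)=\int e^{-zt}\,n(dz)$ for a probability measure $n$ on $[\frac14,\infty)$ with $\int z^{-1}n(dz)=1$. Put $p=d_j/(d_i+d_j)$. Convexity of $1/z$ gives

$$(d_i+d_j)\int_0^\infty\gamma_i\gamma_j\,dt=\iint\frac{n(dz)\,n(dz')}{pz+(1-p)z'}\le1 .\tag{20}$$

Since $\mathbb E(\lambda_i-\lambda_j)^2=d_i+d_j-2-2\mathbb E\lambda_i\lambda_j$, it follows that

$$\Theta\le\frac12-\int_0^\infty\big(\overline\gamma^{\,2}+\mathbb E\,\overline{\lambda\gamma}^{\,2}\big)\,dt<\frac12 .$$

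For optimality, take $l$ equal groups with fixed levels $b,b^2,\dots,b^l$, and let $b\to\infty$. For agents in different groups, $p$ tends to $0$ or $1$, so (20) tends to equality. Also $(\lambda_i-\lambda_j)^2/(d_i+d_j)\to1$. Thus $\Theta\to\frac12(1-1/l)$, and $l$ is arbitrary.

For levels $\pm\varepsilon$, $\Theta\to\varepsilon^2(1+\varepsilon^2)^{-1}\int\Gamma^2$. The Laplace transform of $\Gamma$ is $4(1+\sqrt{1+4z})^{-2}$, so

$$\int_0^\infty\Gamma^2=\frac{16}\pi\int_0^\infty\frac{u^2\,(3+u^2-2\sqrt{2+u^2})}{(1+u^2)^4}\,du=\frac{16}\pi\Big(\frac\pi8-\frac13\Big).$$

The square-root term is evaluated with the substitution $y=u/\sqrt{2+u^2}$. ∎

This proves (2). It also shows that every protocol of Section 2 obeys

$$\sigma^2\ge1-\frac{3}{2\alpha}-o(1/\alpha)\qquad(\alpha\to\infty\text{ at fixed }\Lambda),$$

and that no smaller constant can replace $3/2$ for all $\Lambda$.

### 4.3. Individually fluctuating comfort levels at arbitrary $\alpha$

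Let $m$ be the long-time average of $s$ along a stationary trajectory, and put

$$g=s-m,\qquad c=\langle\|m\|^2\rangle,\qquad H=\langle\overline{A(m)^2}\rangle .$$

By the ergodic theorem, $c$ is the persistent part of the correlation function. We have

$$\sigma^2\le\langle\overline{A^2}\rangle=H+\frac1{2N}\langle g\cdot Jg\rangle .\tag{21}$$

Formula (1) results from discarding the off-diagonal part of $J$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha,\varepsilon>0$, $\lambda_i(t)=\varepsilon\zeta_i(t)$ and $\ell=\log(e+1/\alpha)$. With high probability every stationary state satisfies $1-c\le P/N$ and*

$$\sigma^2\le H+\frac{1-c}2-\frac{\alpha}{C\ell^4}\Big(\frac{1-c}\alpha\Big)^4+C\alpha\ell^C\Big(\frac\alpha{\varepsilon^2}\Big)^{1/C}.\tag{22}$$

*If $\alpha\le1/C$, then moreover $H=0$, and $1-c$ is bounded below by a positive number depending only on $\alpha$.*

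*Proof.* **Step 1: the agents with finite scores.** Decompose the stationary state into ergodic components. Invariant events are measurable with respect to the remote past, so in almost every component $(\mu,\zeta)$ keeps its law and remains independent of the past. In each component, $m$ and the set $F$ of finite scores are deterministic, and $g$ vanishes outside $F$.

By (S1), $(X^TA(m))_i=0$ for $i\in F$. If $X_Fv=0$ for some $v\ne0$, then $v\cdot q_F$ is a nondegenerate random walk, which cannot be stationary. Hence $|F|\le P$ and $1-c\le P/N$. There are at most $e^{CP\ell}$ such sets, so the norm bound of Appendix A gives $\|J_{FF}\|\le C\ell$ for all of them.

For any $m^*\in[-1,1]^N$, (S2) now gives $\langle(m-m^*)\cdot X^TA(m)\rangle\le0$. By convexity, $m$ minimises $|A|$ over the cube in almost every component. The minimum is at most $|\Omega|\le\sqrt P$, and it equals

$$\max_{|y|\le1}\Big[y\cdot\Omega-(2N)^{-1/2}\sum_i|(X^Ty)_i|\Big].$$

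For a fixed unit vector $y$, the sum has independent sub-Gaussian terms with means at least $1/C$. It therefore exceeds $N/C$ outside an event of probability $e^{-N/C}$. For $\alpha\le1/C$, a net of $e^{CP}$ points makes this uniform in $y$, and the minimum is zero. Thus $\overline{A(m)^2}\le C\alpha$ for all $\alpha$, and $\overline{A(s)^2}\le C\alpha\ell$ almost surely.

For a fixed $s$, the $A^\mu(s)$ are independent normalised sums of signs. For fixed $a>0$ and large $N$, the probability that $\overline{A(s)^2}\le a$ is at most $2^P(C\sqrt a)^{P/2}$. This is below $4^{-N}$ for a suitable $a=a(\alpha)$. When $H=0$, a union bound over $s$ and (21) give $a\le C\ell(1-c)$. This proves the last assertion.

**Step 2: entropy balance.** Work in one component, and restrict all agent indices to $F$. Set

$$\kappa=\sqrt{\alpha\ell}/\varepsilon,\qquad\tau=1/(\varepsilon^2N),\qquad\eta=\kappa^{1/4}.$$

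We may assume $\kappa\le\frac12$, since otherwise (22) follows from Step 1. Rescale the scores as $x=2q_F/(\varepsilon^2\sqrt N)$. With $X_\mu$ denoting row $\mu$, the increment of $x$ is $b+v$, where

$$b=-\sqrt{2\tau}\,X_\mu A^\mu/\varepsilon,\qquad v=\sqrt{2\tau}\,X_\mu\zeta .$$

Step 1 gives

$$\mathbb Eb=-\tau Jg,\qquad \mathbb E\|b\|_\infty^2\le C\tau\kappa^2,\qquad\|v\|_\infty\le2\sqrt\tau,\qquad \tau P=\kappa^2/\ell+o(1).\tag{23}$$

Write $\lesssim$ and $\simeq$ for relations that hold up to $CP\ell^C\kappa^{1/C}+o(N)$, and put $[u]=\langle|u|^2\rangle^{1/2}$.

Let $Y=x+\eta Z$, with $Z$ an independent standard Gaussian vector. If $p$ is the density of $Y$, put $\rho=-\nabla\log p(Y)=\langle Z\mid Y\rangle/\eta$. Integration by parts reads $\langle\rho_if(Y)\rangle=\langle\partial_if(Y)\rangle$. The entropy created by the noise cannot exceed the entropy removed by the drift. Appendix C proves this in the form

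$$[\rho]^2\lesssim\langle\rho\cdot Jg\rangle .\tag{24}$$

In particular $[\rho]\le C\ell^C\sqrt P$.

**Step 3: the deficit dominates a Fisher information.** Let $f$ have bounded gradient. Suppose that its second derivative, as a bilinear form in the supremum norm, is bounded by $CP\ell/\sqrt\eta$, and that its third derivative is $O(N)$ in the same sense. Expand $f(Y+v)-f(Y)$ to second order and $f(Y+v+b)-f(Y+v)$ to first order. Then (S1) and (23) give

$$\langle\nabla f\cdot Jg\rangle\simeq\sum_i\langle\partial_i^2f\rangle=\langle\nabla f\cdot\rho\rangle .\tag{25}$$

Put $\tilde g_i=\tanh(Y_i/\sqrt\eta)-m_i$. The density of $Y_i$ is at most $\langle|\rho_i|\rangle$. Also $s_i=\mathrm{sgn}\,Y_i$ unless $|Y_i|\le\sqrt\eta$ or $|Z_i|\ge\eta^{-1/2}$. Consequently

$$[s-\mathrm{sgn}\,Y]^2\simeq0,\qquad[g-\tilde g]^2\simeq0 .$$

Since $B$ has zero diagonal, the field $B\tilde g$ has zero divergence, and so $\langle\rho\cdot B\tilde g\rangle=0$. Combining this with (25) for $\nabla f=\tilde g$, we find

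$$\langle\rho\cdot Jg\rangle\simeq\langle\rho\cdot g\rangle\simeq\langle g\cdot Jg\rangle .$$

Let $w=g-\rho$. Expanding its square and using (24) gives

$$\langle g\cdot Jg\rangle\lesssim[g]^2-[w]^2 .\tag{26}$$

**Step 4: a lower bound on $[w]$.** Apply (25) to $f=\frac12\psi\cdot B\psi$, where $\psi_i=\tanh Y_i$. Since $Jg-\rho=Jw+(J-I)\rho$,

$$-\langle\nabla f\cdot Jw\rangle\simeq\langle\nabla f\cdot B\rho\rangle=\sum_{ij}B_{ij}^2\langle\psi_i'\psi_j'\rangle .$$

Put $Q=\sum_i\langle\psi_i'\rangle$. Lemma 1(b) and Jensen's inequality yield

$$Q^2/P\lesssim C\ell^2\sqrt P\,[w].\tag{27}$$

On the other hand, $\langle s\cdot g\rangle=[g]^2$, so

$$Q=\langle\psi\cdot\rho\rangle\ge\tfrac12[g]^2-\tfrac12[\psi-s]^2-\sqrt P\,[w].$$

The inequality $(1-|\psi_i|)^2\le\psi_i'$ gives $[\psi-s]^2\lesssim Q$. Hence

$$[g]^2\lesssim3Q+2\sqrt P\,[w].\tag{28}$$

If $[w]^2\le P$, then (27) and (28) imply $P([g]^2/P)^4\lesssim C\ell^4[w]^2$. If $[w]^2>P$, the same holds because $[g]^2\le P$.

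Insert this in (26) and average over the components. The average of $[g]^2$ is $N(1-c)$, so Jensen's inequality and (21) give (22). The $o(N)$ terms are absorbed because $\kappa>0$ is fixed. ∎

For each $\alpha\le1/C$ and all sufficiently large $\varepsilon$, the volatility is therefore below (1) by an amount independent of $N$. At any other $\alpha$ the same conclusion holds for states with $c$ bounded away from $1$.

At any fixed $\varepsilon>0$, Theorem 2 also gives

$$\sigma^2\le\big(\tfrac12+o(1)\big)\alpha\qquad(\alpha\to0),$$

with a coefficient independent of $\varepsilon$. For fixed levels $\pm\varepsilon$, the equations of [4] give $H\sim\pi\varepsilon^2\alpha$ and $1-c\sim2\alpha/3$, and hence the curve $(\frac13+\pi\varepsilon^2)\alpha$. The observation in [4] that individually fluctuating levels fall below this curve is thus proved for $\varepsilon^2>1/(6\pi)$ and small $\alpha$.

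## 5. Geometrical interpretation

This section is heuristic and is not used in the proofs. Learning damps score fluctuations through the matrix $J$, while the noise has covariance roughly proportional to $J_{ij}(\sigma^2+\mathbb E\lambda_i\lambda_j)$. With a common level the two matrices are proportional. This fluctuation–dissipation relation lies behind the product law of [5], and disagreement destroys it.

Private noise excites all directions equally, but learning damps them at different rates. Fluctuations therefore accumulate along eigenvectors of $J$ with small eigenvalues, which are the directions that barely change the attendance. In the linear caricature $dx=-Jx\,dt+\sqrt2\,dW$ in $n$ dimensions, the stationary covariance is $J^{-1}$. Then $\langle x\cdot Jx\rangle/\langle|x|^2\rangle=n/\mathrm{tr}\,J^{-1}$, which is below $1$ for every positive definite $J\ne I$ with unit diagonal.

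## 6. Concluding remarks

Heterogeneous comfort levels lower the volatility through correlations between agents, an effect that the persistent order parameters do not record. At large $\alpha$ we have determined it to first order. It can enlarge the gain from learning by any fraction less than one half, and by no more.

Several questions remain. We have not computed $H$ and $c$ in Theorem 2, beyond the bounds stated there, and its constants are not optimised. We have no counterpart of that theorem for fixed levels at small $\alpha$. Our results make no claim about the batch game.

## Appendix A: Proof of Lemma 1

We use two standard results.

* Let a $p\times n$ matrix have independent centred entries of variance one, bounded by $2$. With probability at least $1-2e^{-u^2}$, its singular values lie within $C(\sqrt n+u)$ of $\sqrt p$ [11, Theorem 4.6.1].
* A convex $1$-Lipschitz function of independent variables in $[-2,2]$ deviates from its mean by more than $u$ with probability at most $Ce^{-u^2/C}$ [12].

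(a) Use Hoeffding's inequality, and the norm bound for the sign matrix $(X_{\mu i}^2-1)$.

(b) We use concentration for traces of matrix polynomials, in the spirit of [13]. With the diagonal terms restored, the expression is

$$(NP^2)^{-1}\,\mathrm{tr}(VX^TWXV'X^TW'X),$$

where $V,V',W,W'$ are the diagonal matrices of weights. The convex set $\|X\|\le C_\alpha\sqrt N$ has an exponentially unlikely complement. On this set the expression has gradient $O(N^{-1})$ and Hessian $O(N^{-2})$ as a function of $X$. It is therefore a difference of two convex $O(N^{-1})$-Lipschitz functions, which extend to all $X$ with the same properties.

Deviations of any fixed size then have probability $e^{-\mathrm{const}\cdot N^2}$ on this set. That allows a union bound over supremum-norm nets of the weights, which have $e^{O(N)}$ points. By (a), the diagonal terms are uniformly within $o(1)$ of their mean. For $i\ne j$, the mean of $B^w_{ij}B^{w'}_{ij}$ is $\overline{ww'}/P$.

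(c) The norm bound controls $J-I$. Given all the $\omega_i^\mu$, the nonzero entries of $X$ have independent fair signs. The pairs $(h_i,h_i^0)$ are then independent and sub-Gaussian on the scale $\alpha^{-1/2}$. The conditional means of $(h,h)$ and $(h,k)$ tend to $1/\alpha$ and $0$. The law of large numbers gives the claims.

(d) There are at most $e^{3N}$ sets of $\lfloor N/\log\alpha\rfloor$ rows. By the norm bound, all the corresponding submatrices of $X$ have norm at most $C\sqrt N$. Chernoff's inequality gives the same bound for the corresponding parts of $\Omega$. So the $\lfloor N/\log\alpha\rfloor$ largest entries of $a^2$ sum to at most $CN$, and every other entry is at most $C\log\alpha$. ∎

## Appendix B: Proof of Lemma 3

Call a family *smooth* if its members are constant near $0$ and near each of $\pm\infty$, and are smooth with uniform bounds. By Lemma 2, tame families can be approximated in mean square by smooth ones, both under $\pi$ and, up to negligible terms, in the stationary state.

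For a smooth family put $\phi_t=e^{t\mathcal L}\phi$. The functions $\mathcal L^j\phi_t=e^{t\mathcal L}\mathcal L^j\phi$ are bounded for $j\le2$. Interpolation on each half-line then shows that (9) and (10) apply, uniformly in $t$. By the spectral gap, $\phi_t\to\pi(\phi)$ locally uniformly. By Lemma 2, $\langle\|\phi_T-\pi(\phi)\|^2\rangle$ is therefore arbitrarily small for large fixed $T$, up to negligible terms.

*Proof of (11).* We may take $\phi$ smooth. Let $f_t$ be $(u,\phi_t)$ or $(\phi_t,M\phi_t)$. By (9) and (10), $N\mathbb E\,\delta f_t\approx\partial_tf_t$ in mean square.

For regular patterns, $\delta f_t=(y,\Delta)+O(1/N)$ with $\|y\|\le C$. Since $\|J\|\le C$, these patterns contribute $O(N^{-2})$ to $\mathbb E(\delta f_t)^2$. Together with (6), this gives $N\mathbb E(\delta f_t)^2\approx0$.

Applying (S1) to $f_t^2$ now shows $\partial_t\langle f_t^2\rangle\approx0$. Thus $\langle f_0^2\rangle\approx\langle f_T^2\rangle$, and we let $T$ grow.

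*Proof of (12).* First take $\phi$ and $\theta$ smooth. Put $U=M\phi_t$, and consider the vector $f_t=\theta_te^{\mathrm iU}$. Its increment is

$$e^{\mathrm iU}\Big[\delta\theta_t+\mathrm i\theta_t\,\delta U+\theta_t(e^{\mathrm i\delta U}-1-\mathrm i\,\delta U)+\delta\theta_t\,(e^{\mathrm i\delta U}-1)\Big].$$

We apply $N\mathbb E$ and measure errors in $\langle\|\cdot\|_1\rangle$. By (9), the first two terms give $\partial_tf_t$ up to a negligible error. In the last two terms, irregular patterns are negligible by (6).

For regular patterns, we may replace $\delta U_j$ by $y_j\cdot\Delta$, where $y_j=(M_{ji}\phi'_{t,i})_i$ and $|y_j|\le C$. Lemma 1(d), applied to $y_j$ and $\lambda y_j$, gives

$$N\,\mathbb E\big[\min(|y_j\cdot\Delta|^2,|y_j\cdot\Delta|^3);\ \mu\text{ regular}\big]\le CK/\alpha+o(1).$$

The last two terms therefore contribute

$$e^{\mathrm iU_j}\big[-\theta_{t,j}\;y_j\cdot Dy_j+2\mathrm i\,\theta'_{t,j}(Dy_j)_j\big].$$

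Replacing $D$ by $\mathrm{diag}(d)$ costs at most $CN^{-1/2}$ times the Frobenius norm of their difference, which is negligible by (8). The second summand then vanishes, because $M_{jj}=0$. Lemma 1(b) and (11) give

$$\sum_iM_{ji}^2\,d_i\,(\phi'_{t,i})^2\approx a(t):=\overline{\pi(d\,\phi_t'^2)} .$$

So (S1) yields $\partial_t\langle f_t\rangle\approx a(t)\langle f_t\rangle$. The same estimates for the observable $\|M\phi_t\|^2$ give $\partial_t\langle\|M\phi_t\|^2\rangle\approx-2a(t)$.

Put $V=\overline{\pi(\phi^2)}$, so that $\int_0^\infty a=V/2$. Integrating up to a large $T$, we obtain

$$\langle(\theta,e^{\mathrm iM\phi})\rangle\approx\overline{\pi(\theta)}\,e^{-V/2},\qquad\langle\|M\phi\|^2\rangle\approx V .$$

Both relations extend to tame families by approximation, and they apply to every real multiple of $\phi$.

Take $\theta=1$. For a uniformly chosen $j$, the variable $(M\phi)_j$ is asymptotically Gaussian with the matching second moment. Its square is therefore asymptotically uniformly integrable. For general $\theta$, add a constant to make it positive. Lévy's continuity theorem then gives

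$$\langle(\theta,M\phi)\rangle\approx0,\qquad\langle(\theta,(M\phi)^2)\rangle\approx\overline{\pi(\theta)}\,V .$$

Bounded factors $u,u'$ can be absorbed into $\theta$. The fourth-moment assumption reduces the general case to this one by truncation. Polarisation in $\phi$, together with (11), proves (12). ∎

## Appendix C: Proof of the entropy inequality (24)

To make all entropies finite, reduce $Y$ modulo $2^n$ in each coordinate, and define $\rho$ by conditioning on the reduced variable. The estimates below are uniform in $n$. Martingale convergence recovers the original $\rho$ in $L^2$ as $n\to\infty$.

Write $\mathcal S$ for entropy and $\mathcal I$ for mutual information. The vector $Y'=Y+b+v$ has the same law as $Y$, so

$$\mathcal S(Y)\ge\mathcal S(Y'\mid\mu)=\mathcal S(Y+b\mid\mu)+\mathcal I(\zeta;Y'\mid\mu).\tag{29}$$

Put $T=12\log(1/\kappa)$.

*The drift.* Condition on $\mu$. Then $b=\eta\beta\mathbf e$, where $\mathbf e$ is a fixed unit vector and the scalar $\beta$ is independent of $Z$. Write $\beta=j+\beta_0$, with $j$ the nearest integer. Conditioning on $j$ gives

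$$\mathcal S(Y+b)\ge\mathcal S(Y+\eta\beta_0\mathbf e)-\mathcal S(j).$$

Since $j^2\le4\beta^2$, Gibbs' inequality gives $\mathcal S(j)\le4T\langle\beta^2\rangle+Ce^{-T}$.

Let $p_u$ be the density of $Y_u=Y+u\eta\beta_0\mathbf e$, and let $S(u)$ be its entropy. Then $S'(0)=\eta\langle\beta_0\,\mathbf e\cdot\rho\rangle$. With $W=\mathrm{Var}(\mathbf e\cdot Z\mid Y_u)$ we have $\eta^2\partial_{\mathbf e}^2\log p_u=W-1$. Hence

$$S''(u)=\langle\beta_0^2(1-W)\rangle-\big\langle\langle\beta_0\,\mathbf e\cdot Z\mid Y_u\rangle^2\big\rangle\ge-\langle\beta_0^2W\rangle\ge-T\langle\beta^2\rangle-Ce^{-T/4}.$$

The last step uses $|\beta_0|\le\min(|\beta|,\frac12)$ and $\langle e^{W/4}\rangle\le\sqrt2$.

Next put $z=\eta\,\mathbf e\cdot\rho$. By Jensen's inequality $\langle e^{z^2/3}\rangle\le C$, and $|jz|\le2Tj^2+z^2\mathbf 1\{z^2>T\}$. So replacing $\beta_0$ by $\beta$ in $S'(0)$ costs at most $CT\langle\beta^2\rangle+Ce^{-T/4}$.

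Now average over $\mu$. By (23), $\langle\beta^2\rangle\le C\tau P\kappa^2/\eta^2$ and $e^{-T/4}=\kappa^3\le C\tau P\ell\kappa$. Therefore

$$\tau^{-1}\big(\mathcal S(Y)-\mathcal S(Y+b\mid\mu)\big)\lesssim\langle\rho\cdot Jg\rangle .\tag{30}$$

*The noise.* Regard $\rho_i$ as a function on the torus, and let $u_i$ be this function clipped to $[-\sqrt T/\eta,\sqrt T/\eta]$. Condition on $\mu$ again. The variational formula for relative entropy and the inequality $\cosh a\le e^{a^2/2}$ give

$$\mathcal I(\zeta;Y')\ge\sum_i\big\langle v_iu_i(Y')-\tau X_{\mu i}^2\,u_i(Y')^2\big\rangle .$$

Let $Y^{(i)}$ be $Y'$ with the term $v_i$ omitted. Shifting the Gaussian variable $Z_i$ and averaging over $\zeta_i$ gives

$$\langle v_iu_i(Y')\rangle=2\tau X_{\mu i}^2\,\eta^{-1}\langle Z_iu_i(Y^{(i)})\rangle+o(\tau).$$

Translation by $y$ changes the standard Gaussian density by at most $2|y|$ in $L^1$. The same holds for its product with a coordinate. Hence replacing $Y'$ and $Y^{(i)}$ by $Y$ costs at most $C\tau T\eta^{-3}\langle|b|+|v|\rangle$ per agent. After averaging over $\mu$, this is at most $C\tau T\kappa^{1/4}$ by (23).

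Finally, $\langle(\rho_i-u_i)^2\rangle\le Ce^{-T/4}/\eta^2$. We conclude that

$$[\rho]^2\simeq\sum_iJ_{ii}\langle2\rho_iu_i-u_i^2\rangle\lesssim\tau^{-1}\mathcal I(\zeta;Y'\mid\mu).$$

Together with (29) and (30), this proves (24). ∎
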